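# A short proof of the convex hull theorem for knapsacks with equal light items

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we consider binary knapsack sets in which every item fits on its own and all items weighing at most half the capacity share one positive weight. Bhowmik and Jayaswal described the convex hull of such a set by $(S,\delta)$ inequalities, one weight-division inequality, the constraint that at most one heavy item is packed, and nonnegativity. We give a short, self-contained proof of their theorem. One slack computation establishes validity. One exchange argument then handles both nontrivial families, without determining the coefficients of an unknown facet.

**Keywords:** 0/1 knapsack, Knapsack polytope, Weight reduction inequalities, Weight-division inequalities, Facets, Convex hull

## 1 Introduction

Let $N=\{1,\dots,n\}$ be a set of items with positive weights $a_i$, and let $a_0>0$ be a capacity. The associated knapsack set is $X=\{x\in\{0,1\}^n:\sum_{i\in N}a_ix_i\le a_0\}$, and its polytope is $K=\operatorname{conv}(X)$. Explicit linear descriptions of $K$ are available for several special weight patterns, which are surveyed by Hojny et al (2020). We study the pattern in which each item is either *light*, with a common weight $w\le a_0/2$, or *heavy*, with weight in $(a_0/2,a_0]$. Weismantel (1997) described $K$ for $w=1$. Bhowmik and Jayaswal (2025, Theorem 7) described it for every integer $w$, and theirs is the only proof of that statement that we know of. It rests on validity results for general knapsack sets and on a case analysis that reconstructs the coefficients of an arbitrary facet.

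Related descriptions arise in disjunctive programming, since the choice of a heavy item selects a cardinality bound on the light ones. Köppe et al (2008) describe a similar polytope, in which indicator variables select the exact cardinality of a set. Vielma (2019) and Qu and Lee (2024) give general conditions for describing the convex hull of a disjunction together with its indicator variables. We use none of these results.

Our proof follows the classical method of Lovász (1979), also discussed by Schrijver (1986): show that all feasible points on a facet satisfy one listed inequality with equality. The exchange step is the familiar observation that an optimal independent set of a matroid contains as many elements of positive weight as possible. It underlies the greedy algorithm (Edmonds, 1971), and Maurras and Stephan (2009) use similar reasoning in a polyhedral proof. Our contribution is to write the slacks of the knapsack inequalities so that this observation finishes the proof.

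In Section 2, we state the inequalities and compute their slacks. In Section 3, we prove the theorem and compare the argument with earlier ones. Section 4 concludes.

## 2 $(S,\delta)$ and weight-division inequalities

Throughout, $N$ is the disjoint union of a set $W$ of light items and a set $H$ of heavy items, where

$$
0<w\le \frac{a_0}{2},\qquad a_i=w\quad\forall i\in W,\qquad \frac{a_0}{2}<a_j\le a_0\quad\forall j\in H. \tag{1}
$$

Either set may be empty, and the data need not be integers. We identify a binary vector with the set of items it contains, and write $x(S)=\sum_{i\in S}x_i$. Put

$$
q=\Big\lfloor\frac{a_0}{w}\Big\rfloor,\qquad q_j=\Big\lfloor\frac{a_0-a_j}{w}\Big\rfloor\quad\forall j\in H.
$$

The system of interest is

$$
x_i\ge 0\qquad\forall i\in N, \tag{2}
$$

$$
x(H)\le 1, \tag{3}
$$

$$
x(S)+\sum_{j\in H}\max\{|S|-q_j,\,0\}\,x_j\le |S|\qquad\forall S\subseteq W:\ |S|<q, \tag{4}
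$$

$$
x(W)+\sum_{j\in H}(q-q_j)\,x_j\le q. \tag{5}
$$

**Remark 1.** This is the system (10)–(13) of Bhowmik and Jayaswal (2025), whose knapsack sets all satisfy (1). Inequality (5) is their weight-division inequality, and (4) is their $(S,\delta)$ inequality with $\delta=w-1$. Only (4) is written differently. Their condition $|S|w\le a_0-w$ is equivalent to $|S|<q$. With $r=a_0-|S|w$, they give a heavy item $j$ the coefficient $0$ if $a_j\le r$, and the coefficient $\ell\ge1$ if $(\ell-1)w+r<a_j\le \ell w+r$. This agrees with (4), because $\lceil (a_j-r)/w\rceil=|S|-q_j$.

No two heavy items fit together. For $x\in X$, we may therefore define

$$
k(x)=\begin{cases} q_j, & \text{if $x$ contains the heavy item $j$},\\ q, & \text{if $x$ contains no heavy item}.\end{cases}
$$

A set of light items fits alongside the heavy part of $x$ exactly when it has at most $k(x)$ elements. In particular, $x(W)\le k(x)\le q$.

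**Proposition 1.** *Assume (1). At every $x\in X$, the slacks (right side minus left side) of (4) and (5) are, respectively,*

$$
\min\{|S|,k(x)\}-x(S)\qquad\text{and}\qquad k(x)-x(W).
$$

*Moreover, (2)–(5) are valid for $K$.*

*Proof.* If $x$ contains the heavy item $j$, the formulas follow from $|S|-\max\{|S|-q_j,0\}=\min\{|S|,q_j\}$ and $q-(q-q_j)=q_j$. If $x$ contains no heavy item, they follow from $|S|<q=k(x)$. Both slacks are nonnegative, since $x(S)\le|S|$ and $x(S)\le x(W)\le k(x)$. Finally, (2) and (3) hold because $x$ is binary and contains at most one heavy item. □

## 3 Convex hull of knapsack sets with equal light items

We need one textbook fact (Nemhauser and Wolsey, 1988, Chapter I.4). A full-dimensional polytope is the solution set of its facet-defining inequalities, and a valid inequality with nonzero left side that is tight at all vertices of a facet is a positive multiple of the inequality defining that facet.

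**Theorem 2** (Bhowmik and Jayaswal, 2025). *Under (1), $K$ is the set of all $x\in\mathbb R^n$ satisfying (2)–(5).*

*Proof.* The inequalities are valid by Proposition 1. The polytope $K$ is full-dimensional, since it contains $0$ and all unit vectors. Let $cx\le\eta$, with $c\ne0$, define a facet, and call $x\in X$ a *root* if $cx=\eta$. It suffices to find one inequality among (2)–(5), with nonzero left side, that is tight at every root. Let

$$
S=\{i\in W: c_i>0\}.
$$

**Case 1:** $c_i<0$ for some $i\in N$. No root contains $i$, since removing $i$ would give a feasible point of value above $\eta$. So $x_i\ge0$ is tight at every root.

**Case 2:** $c\ge0$ and $S=\emptyset$. Then $c$ vanishes on $W$, so $c_j>0$ for some $j\in H$. As $j$ fits on its own, $\eta\ge c_j>0$. Every root therefore contains a heavy item, and (3) is tight at every root.

**Case 3:** $c\ge0$ and $S\neq\emptyset$. Every root $x$ satisfies

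$$
x(S)=\min\{|S|,k(x)\}. \tag{6}
$$

Otherwise $x(S)<|S|$ and $x(S)<k(x)$. Remove from $x$ its items in $W\setminus S$, whose coefficients are zero, and add a missing item of $S$. The result has the same heavy part and $x(S)+1\le k(x)$ light items, so it is feasible. Its value exceeds $\eta$, a contradiction.

If $|S|<q$, then (6) and Proposition 1 show that (4), for this $S$, is tight at every root. If $|S|\ge q$, then (6) gives $k(x)=x(S)\le x(W)\le k(x)$, so by Proposition 1, (5) is tight at every root. □

**Example 1.** Example 4 of Bhowmik and Jayaswal (2025) has the constraint

$$
3(x_1+\dots+x_5)+6x_6+7x_7+8x_8+9x_9\le10.
$$

Here $q=3$, $q_6=q_7=1$ and $q_8=q_9=0$. Besides the nine nonnegativity constraints, Theorem 2 gives

$$
\begin{aligned}
x_6+x_7+x_8+x_9&\le1,\\
x_i+x_8+x_9&\le1 &&(1\le i\le5),\\
x_i+x_{i'}+x_6+x_7+2x_8+2x_9&\le2 &&(1\le i<i'\le5),\\
x_1+\dots+x_5+2x_6+2x_7+3x_8+3x_9&\le3.
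\end{aligned}
$$

These $9+1+5+10+1=26$ inequalities are the ones that they obtain with PORTA.

**Remark 2.** The original proof also begins with the light items of positive coefficient. When this set is nonempty, it goes on to

1. sort their coefficients;
2. distinguish three cases, according to whether $\eta$ is below, equal to, or above their sum;
3. argue, in the first two cases, that these coefficients are all equal;
4. determine, in the second case, the coefficient of each heavy item, one weight range at a time.

Identity (6) replaces all four steps. It depends only on the signs of the coefficients, so their values are never needed. In addition, the original obtains the validity of (4) and (5) from its Propositions 1, 4, 5 and 6, the first of which is a nested case analysis written out for $|S|=2$. Here validity for every admissible $S$ follows from the same slack formulas that prove completeness.

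**Remark 3.** One can also approach Theorem 2 by viewing $X$ as a disjunction of uniform matroids, in the framework of Vielma (2019). That route needs the greedy algorithm with its dual solution (Edmonds, 1971), and a check that the same dual solution serves every term of the disjunction. The proof above needs no ordering, dual solution or disjunctive hull theorem. It uses only the fact that a root cannot be improved by one exchange.

## 4 Conclusions and future directions

For knapsack sets satisfying (1), we have derived the convex hull theorem of Bhowmik and Jayaswal (2025) from a single observation: an optimal packing takes as many light items of positive profit as its heavy part allows. Their results on $(S,\delta)$ inequalities for general knapsack sets are neither used nor reproved here. The exchange relies on the light items having equal weight, and it would be interesting to find a comparably short argument when two light weights occur.
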